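# Exact error bounds and optimal invariant balls for a family of decomposition methods under a center condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a three-step family of iterative methods with real parameters $\alpha,\beta,\gamma$ and a quadrature rule with positive weights. We assume only a center continuity condition on the first derivative at a regular solution. For every member of the family we determine exactly the worst error of one iteration over all Banach spaces, and hence the largest ball that is invariant for all such problems. The methods converge in this ball if $|(1-\alpha)(1-\beta)(1-\gamma)|<1$ and the domain contains a specified ball for the intermediate points. The parameter condition is necessary. Under an additional Lipschitz condition we give elementary bounds. For $\alpha=\beta=\gamma=1$ they have order at least four and a sharp fourth order coefficient, and they give the optimal radius if the rule has one node and the two Lipschitz constants agree.

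*2020 Mathematics Subject Classification:* 65J15, 65H10, 47J25.

*Key words and phrases:* decomposition techniques, local convergence, optimal radius, center condition, Kantorovich–Rubinstein norm.

## 1. Introduction

Let $X,Y$ be Banach spaces, let $D\subseteq X$ be convex, and let $F:D\to Y$ be Fréchet differentiable. We wish to approximate a solution $x^*$ of

$$F(x)=0. \tag{1.1}$$

A local convergence theorem supplies a ball about $x^*$ in which the iterates stay and converge. We ask how large this ball can be for the family

$$
\begin{aligned}
y_n&=x_n-\alpha F'(x_n)^{-1}F(x_n),\\
z_n&=y_n-\beta A(x_n,y_n)^{-1}F(y_n),\\
x_{n+1}&=z_n-\gamma A(x_n,z_n)^{-1}F(z_n),
\end{aligned}
\qquad A(x,v)=\sum_{i=1}^p w_iF'(x+\theta_i(v-x)), \tag{1.2}
$$

studied by Argyros, George and Erappa [6]. Here $\alpha,\beta,\gamma\in\mathbb R$ are not all zero, the nodes $\theta_i\in[0,1]$ are distinct, $w_i>0$ and $\sum w_i=1$. (The proof in [6] uses both $\sum|w_i|=1$ and $\sum w_i=1$, so its weights are also nonnegative.) A substep with parameter zero is omitted. The family contains:

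- Newton's method, for $(\alpha,\beta,\gamma)=(1,0,0)$;
- the third and fourth order decomposition methods of Noor et al. [12], for $(1,1,0)$ and $(1,1,1)$;
- among the latter, the methods based on the *midpoint rule* $p=1$, $\theta_1=1/2$, and on the *Radau rule* $(\theta_1,\theta_2)=(0,2/3)$, $(w_1,w_2)=(1/4,3/4)$.

Theorem 2.1 of [6] gives a radius of convergence when, for $x,y\in D$,

$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le L_0\|x-x^*\|, \tag{1.3}$$

$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|, \tag{1.4}$$

$$\|F'(x^*)^{-1}F'(x)\|\le M,\qquad (1+|\beta|M)(1+|\gamma|M)M|1-\alpha|<1. \tag{1.5}$$

Its error bound is at best quadratic. Later papers treat related methods under conditions on the first derivative [3, 4], use restricted convergence regions [5], or obtain the order from two derivatives [11]. These results give sufficient conditions. For Newton's method, the radius $2/(3L)$ is optimal under (1.4) [13, 15], and it increases to $2/(2L_0+L)$ when (1.3) is used as well [2]. Optimal radii for that method under majorant conditions are found in [9, 16], and exact worst cases of Newton-type methods in one variable are studied in [14]. We know of no earlier exact result for the whole family (1.2).

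To see what the hypotheses above exclude, consider on $D=\mathbb R$ the function

$$F(x)=x+\int_0^x s\sin(1/s)\,ds,\qquad x^*=0. \tag{1.6}$$

It satisfies (1.3) with $L_0=1$, but (1.4) fails in every neighborhood of $0$. Likewise, (1.5) rules out $\alpha=\beta=\gamma=1/2$ for every $F$, since $M\ge1$.

In Theorem 2.3 we drop (1.4) and the bound $M$, and allow a general modulus in (1.3). The parameter restriction in (1.5) is replaced by

$$|q|<1,\qquad q=(1-\alpha)(1-\beta)(1-\gamma). \tag{1.7}$$

This is necessary, because $F(x)=x$ gives $x_n=q^nx_0$. Our main result, Theorem 2.5, shows that under these hypotheses the one-iteration bounds and the radius are exact for all parameters and all rules in (1.2). Throughout, a radius is called *optimal* if every larger ball fails to be invariant for some problem of the class in some Banach space. A particular problem may have a larger basin of attraction.

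Theorem 2.6 adds (1.4) and sharpens the estimates of [6]. In that smaller class we prove optimality of the radius only in the cases stated there.

Recursively defined transport distances, combined with Lipschitz extension, were used by Bravo and Cominetti [7] to find tight bounds for averaged nonexpansive iterations; see also [8]. We adapt this idea to iterations containing inverses of derivatives.

Section 2 contains the convergence and optimality results, and Section 3 contains examples.

## 2. Local convergence analysis

We first introduce the scalar functions and parameters used in the theorems. Complex spaces are regarded as real ones, and $U(x,\rho)$ denotes an open ball.

Let $\alpha_1,\dots,\alpha_m$, where $1\le m\le3$, be the nonzero numbers among $\alpha,\beta,\gamma$, in this order. Since $A(x,x)=F'(x)$, one iteration of (1.2) reads

$$v_1=x_n,\qquad v_{j+1}=v_j-\alpha_jA(v_1,v_j)^{-1}F(v_j)\quad(1\le j\le m),\qquad x_{n+1}=v_{m+1}. \tag{2.1}$$

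Let $w_0$ be the weight of the node $0$, with $w_0=0$ if $0$ is not a node. Put $b_1=1$ and $I_1=\emptyset$. For $j\ge2$ put $b_j=w_0$ and $I_j=\{i:\theta_i>0\}$. Then

$$A(v_1,v_j)=b_jF'(v_1)+\sum_{i\in I_j}w_iF'(v_1+\theta_i(v_j-v_1)).$$

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, strictly increasing and unbounded, with $\omega(0)=0$, and let $\Omega(t)=\int_0^t\omega$. In any normed space define

$$(u|v)=\tfrac12(\|u\|+\|v\|-\|u-v\|),\qquad \delta(u,v)=\Omega(\|u\|)+\Omega(\|v\|)-2\Omega((u|v)).$$

**Lemma 2.1.**

(a) *The function $\delta$ is a metric, $\delta(u,0)=\Omega(\|u\|)$, and*

$$\delta(u,v)\le\omega(\max\{\|u\|,\|v\|\})\,\|u-v\|. \tag{2.2}$$

*It is nondecreasing as a function of the triple $(\|u\|,\|v\|,\|u-v\|)$.*

(b) *Let $G:U(0,R)\subseteq X\to X$ satisfy $\|G'(x)\|\le\omega(\|x\|)$. Let $T$ be a linear map of norm at most one from a weighted $\ell^1$ space into $X$. Let $u,v$ be elements of that space with norms below $R$, and let $z$ be the coordinatewise median of $0,u,v$. Then $\|z\|=(u|v)$ and*

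$$\|G(Tu)-G(Tz)\|\le\Omega(\|u\|)-\Omega(\|z\|),\qquad \|G(Tu)-G(Tv)\|\le\delta(u,v).$$

*Proof.* (a) The number $\delta(u,v)$ is the sum of the integrals of $\omega$ over $[(u|v),\|u\|]$ and $[(u|v),\|v\|]$. These intervals have total length $\|u-v\|$, which gives positivity and (2.2).

The partial derivatives of $\delta$ with respect to the three norms are $\omega(\|u\|)-\omega((u|v))$, $\omega(\|v\|)-\omega((u|v))$ and $\omega((u|v))$. They are nonnegative on the convex set of triples obeying the triangle inequalities. This gives monotonicity.

For any third point $z$, put $a_1=(u|z)$, $a_2=(v|z)$ and $a_3=(u|v)$. Then $a_1,a_2\le\|z\|$ and $a_1+a_2\le\|z\|+a_3$. The inequality $\delta(u,v)\le\delta(u,z)+\delta(z,v)$ is equivalent to $\Omega(a_2)-\Omega(a_3)\le\Omega(\|z\|)-\Omega(a_1)$. This is clear if $a_2\le a_3$. Otherwise convexity gives

$$\Omega(a_2)-\Omega(a_3)\le\Omega(\|z\|)-\Omega(\|z\|-a_2+a_3)\le\Omega(\|z\|)-\Omega(a_1).$$

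(b) Summing over coordinates gives $\|z\|=(u|v)$ and $\|z\|+\|u-z\|=\|u\|$. For $s\in[0,1]$, the derivative of $G(Tz+sT(u-z))$ has norm at most $\omega(\|z\|+s\|u-z\|)\|u-z\|$. The mean value inequality yields the first estimate. Adding the same estimate for $v$ yields the second. ∎

We now run (2.1) on symbols. Take linearly independent symbols $\xi,g_1,\dots,g_m$, and one more symbol $h_j$ for each $j$ with $I_j\ne\emptyset$. Put $h_j=0$ for the other $j$, and $g_0=0$. Define power series in a variable $\zeta$, with coefficients in the span of these symbols, by

$$u_0=0,\quad u_1=\xi,\quad d_j=(1+b_j\zeta)^{-1}(u_j+g_j+h_j),\quad u_{j+1}=u_j-\alpha_jd_j, \tag{2.3}$$

and put $u_{ji}=u_1+\theta_i(u_j-u_1)$. When $F=I+G$, the symbol $\xi$ will stand for the starting point, $\zeta$ for $G'(v_1)$, $g_j$ for $G(v_j)$, and $h_j$ for the contribution of the nonzero nodes.

Fix $t>0$ and put $a=\omega(t)$. We define a norm on coefficients, and then on series, by

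$$
\begin{gathered}
\Big|c_0\xi+\sum c_jg_j+\sum c_j'h_j\Big|_t=|c_0|t+\max_\varphi\sum c_j\varphi_j+\sum|c_j'|\eta_j,\\
\Big|\sum_{k\ge0}\zeta^kc^{(k)}\Big|_t=\sum_{k\ge0}a^k|c^{(k)}|_t .
\end{gathered} \tag{2.4}
$$

The maximum is over real vectors $\varphi$ with $\varphi_0=0$ and $|\varphi_i-\varphi_j|\le\delta_{ij}$ for $i<j$. It is a Kantorovich–Rubinstein (Arens–Eells [1]) norm, here a linear program in at most three variables.

The numbers $\delta_{ij}$ and $\eta_j$ are determined in turn. Let $V_j$ be the space of series of finite norm that involve only $\xi$ and the $g_i,h_i$ with $i\le j$. Suppose the norm on $V_{j-1}$ is known. This space contains $u_0,\dots,u_j$, so we may set

$$\delta_{ij}=\delta(u_i,u_j)\quad(0\le i<j),\qquad e_j=\sum_{i\in I_j}w_i\,\omega(|u_{ji}|_t),\qquad f_j=b_ja+e_j .$$

If $f_j<1$, we continue with

$$N_j=|(1+b_j\zeta)^{-1}(u_j+g_j)|_t,\qquad \eta_j=\frac{e_jN_j}{1-e_j/(1-b_ja)}.$$

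The new norm agrees with the old one on $V_{j-1}$. Indeed, by the triangle inequality for $\delta$, any feasible $(\varphi_0,\dots,\varphi_{j-1})$ extends by $\varphi_j=\min_{i<j}(\varphi_i+\delta_{ij})$.

For $j\ge2$, the constant coefficient of $u_j$ contains the term $-\alpha_{j-1}g_{j-1}$. Hence all $\delta_{ij}$ are positive, and $\eta_j>0$ when $I_j\neq\emptyset$, so (2.4) is a norm. From $|d_j|_t=N_j+\eta_j/(1-b_ja)$ we obtain

$$|d_j|_t=\frac{N_j}{1-e_j/(1-b_ja)},\qquad \eta_j=e_j|d_j|_t. \tag{2.5}$$

Taking $\varphi_l=\delta(u_l,u_i)-\delta(0,u_i)$ shows also that $|g_j-g_i|_t=\delta_{ij}$.

Call $t$ *admissible* if $f_j<1$ for all $j\le m$. For such $t$ define

$$\Phi_j(t)=|u_j|_t\quad(1\le j\le m+1),\qquad \Phi=\Phi_{m+1},$$

and put $\Phi_j(0)=0$. These functions depend only on $\omega$ and on the method.

**Lemma 2.2.** *The admissible numbers form a bounded interval $(0,t^*)$. On it, $\Phi_j(t)/t$ is strictly increasing for $j\ge2$, and*

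$$\lim_{t\to0}\Phi(t)/t=|q|,\qquad \lim_{t\to t^*}\Phi(t)=\infty.$$

*Admissibility is an open condition, and $f_j,\Phi_j$ are continuous, with respect to $t$ and to a positive constant multiplying $\omega$.*

*Proof.* The coefficients of the series in (2.3) do not depend on $t$ or $\omega$, and they grow at most polynomially. The maximum in (2.4) is monotone and positively homogeneous in the positive numbers $\delta_{ij}$, hence continuous in them. The last assertion follows by induction on $j$.

The same induction shows that $\delta_{ij}/t$, $f_j$ and $\eta_j/t$ tend to $0$ with $t$. So small $t$ are admissible, and $\Phi(t)/t$ tends to the modulus of the coefficient of $\zeta^0\xi$ in $u_{m+1}$, which is $|q|$.

For $v\in V_0$, the quotient $|v|_t/t$ is nondecreasing in $t$. Suppose this holds on $V_{j-1}$. The number $\delta_{ij}/t$ equals $\delta(u_i,u_j)$ computed with the norm $|\cdot|_t/t$ and the function $s\mapsto\omega(ts)$. By Lemma 2.1(a) and the strict monotonicity of $\omega$, it is strictly increasing in $t$. The quantities $e_j$, $f_j$, $N_j/t$ and $\eta_j/t$ are nondecreasing. Thus $|v|_t/t$ is nondecreasing on $V_j$.

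It follows that the admissible set is an interval, and it is bounded because $f_1=\omega(t)$. Since the constant coefficient of $u_{j+1}$ contains $-\alpha_jg_j$, the quotient $\Phi_{j+1}(t)/t$ is strictly increasing.

Let $t\uparrow t^*$. Some $f_j$ tends to $1$, since otherwise $t^*$ would be admissible by continuity. If $I_m=\emptyset$, then $a\to1$, and every $\zeta^kg_m$ has coefficient $\pm\alpha_m$ in $u_{m+1}$. Therefore

$$\Phi(t)\ge|\alpha_m|\min_{i<m}\delta_{im}/(1-a)\to\infty.$$

If $I_m\ne\emptyset$, the inequalities $f_l<1$ keep $\Phi_1,\dots,\Phi_m$ bounded, because $\omega$ is unbounded. On the other hand, $f_j\to1$ forces $|d_j|_t\to\infty$. Indeed, $|d_1|_t=(t+\Omega(t))/(1-a)$, and $|d_j|_t\ge N_je_j/(1-f_j)$ for $j\ge2$. As $\alpha_jd_j=u_j-u_{j+1}$, we must have $j=m$ and $\Phi(t)\to\infty$. ∎

If $|q|<1$, let $r$ be the unique solution in $(0,t^*)$ of

$$\Phi(r)=r. \tag{2.6}$$

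If $|q|\ge1$, put $r=0$.

**Theorem 2.3.** *Let $F:D\subseteq X\to Y$ be Fréchet differentiable, with $D$ convex, $x^*\in D$, $F(x^*)=0$ and $F'(x^*)^{-1}\in L(Y,X)$. Suppose that (1.7) holds and*

$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le\omega(\|x-x^*\|)\qquad(x\in D). \tag{2.7}$$

*Let $0<\rho\le r$, and suppose that $U(x^*,R)\subseteq D$, where $R=\max_{j\le m}\Phi_j(\rho)$. Then, for every $x_0\in U(x^*,\rho)$, the sequence $\{x_n\}$ of (1.2) is well defined, stays in $U(x^*,\rho)$ and converges to $x^*$. The points (2.1) satisfy*

$$\|v_j-x^*\|\le\Phi_j(\|x_n-x^*\|)\qquad(1\le j\le m+1). \tag{2.8}$$

*In particular, $\|x_{n+1}-x^*\|\le\Phi(\|x_n-x^*\|)<\|x_n-x^*\|$ whenever $x_n\ne x^*$. Furthermore, no solution $y^*\in D$ of (1.1) satisfies $\Omega(\|y^*-x^*\|)<\|y^*-x^*\|$.*

*Proof.* The method is unchanged by translation and by multiplying $F$ by $F'(x^*)^{-1}$. So we may assume that $x^*=0$ and $F=I+G$, with $G(0)=0$ and $\|G'(x)\|\le\omega(\|x\|)$. Let $t=\|v_1\|\in(0,\rho)$, $v_0=0$ and $E=G'(v_1)$, so that $\|E\|\le a$.

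We construct linear maps $T:V_j\to X$ of norm at most one, each extending the previous one, such that

$$T(\zeta v)=ETv,\qquad Tu_i=v_i\quad(i\le j+1),\qquad Tg_i=G(v_i)\quad(i\le j).$$

It suffices to define $T$ on coefficients, with norm at most one, and to put $T\sum\zeta^kc^{(k)}=\sum E^kTc^{(k)}$. On $V_0$ we take $T\xi=v_1$.

Suppose $T$ is given on $V_{j-1}$, where $1\le j\le m$. Then $\|v_j\|\le\Phi_j(t)<R$, so $v_j$ and the points $Tu_{ji}$ lie in $D$. We have

$$A(v_1,v_j)=I+b_jE+C_j,\qquad C_j=\sum_{i\in I_j}w_iG'(Tu_{ji}),\qquad \|C_j\|\le e_j.$$

Since $f_j<1$, this operator is invertible. Put $\Delta_j=A(v_1,v_j)^{-1}F(v_j)$.

We claim that

$$\|G(v_i)-G(v_j)\|\le\delta_{ij}\qquad(0\le i<j). \tag{2.9}$$

For $j\le2$ this follows from Lemma 2.1(b), because $V_0$ and $V_1$ are weighted $\ell^1$ spaces.

Let $j=3$. In $V_1$, the median of $0,u_1,u_2$ is $\lambda\xi$, where $\lambda$ is the point of $[0,1]$ nearest to $1-\alpha_1$. Put $\mu_0=\Omega(\lambda t)$ and $\mu_i=\Omega(\Phi_i(t))-\mu_0$ for $i=1,2$. Then $\delta_{0i}=\mu_0+\mu_i$ and $\delta_{12}=\mu_1+\mu_2$. Consequently,

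$$|c_1g_1+c_2g_2|_t=\mu_0|c_1+c_2|+\mu_1|c_1|+\mu_2|c_2|. \tag{2.10}$$

For "$\ge$", take $\varphi_i=\mu_0\operatorname{sgn}(c_1+c_2)+\mu_i\operatorname{sgn}c_i$. For "$\le$", use the triangle inequality directly if $c_1c_2\ge0$. If $c_1c_2<0$ and, say, $|c_1|\ge|c_2|$, apply it to $(c_1+c_2)g_1+c_2(g_2-g_1)$.

Introduce symbols $\tilde g_0,\tilde g_1,\tilde g_2$ with weights $\mu_0,\mu_1,\mu_2$, discarding any of weight zero. By (2.10), the substitution $g_i=\tilde g_0+\tilde g_i$ embeds $V_2$ isometrically in a weighted $\ell^1$ space. Extend $T$ to that space by

$$T\tilde g_0=G(\lambda v_1),\qquad T\tilde g_i=G(v_i)-G(\lambda v_1)\quad(i=1,2).$$

Lemma 2.1(b), applied in $V_1$, gives $\|T\tilde g_i\|\le\mu_i$ for $i=0,1,2$. So the extension has norm at most one. Applying Lemma 2.1(b) in the larger space proves (2.9) for $j=3$.

Now put $Tg_j=G(v_j)$. If $\ell\in X^*$ and $\|\ell\|\le1$, then $\varphi_i=\ell(G(v_i))$ is feasible in (2.4). Hence $\|\sum c_iG(v_i)\|\le|\sum c_ig_i|_t$. Thus $T$ has norm at most one on the series in $V_j$ that do not involve $h_j$.

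From $(I+b_jE)\Delta_j=v_j+G(v_j)-C_j\Delta_j$ we get

$$\|\Delta_j\|\le N_j+\frac{e_j\|\Delta_j\|}{1-b_ja}.$$

By (2.5), $\|\Delta_j\|\le|d_j|_t$ and $\|C_j\Delta_j\|\le\eta_j$. Setting $Th_j=-C_j\Delta_j$ therefore keeps $\|T\|\le1$. It also gives $Td_j=\Delta_j$ and $Tu_{j+1}=v_{j+1}$. This completes the construction and proves (2.8).

Let $t_0=\|x_0\|>0$. By Lemma 2.2 and induction on $n$, we have $\|x_{n+1}\|\le(\Phi(t_0)/t_0)\|x_n\|$ with $\Phi(t_0)/t_0<1$. This proves invariance and convergence. Finally, $F(y^*)=0$ implies $\|y^*\|=\|G(y^*)\|\le\Omega(\|y^*\|)$. ∎

To prove the converse we need smooth maps with prescribed values and derivatives. Write $\ell^\infty_N$ for $\mathbb R^N$ with the maximum norm.

**Lemma 2.4.** *Let $v_0=0,v_1,\dots,v_m$ and $G_0=0,G_1,\dots,G_m$ be points of $\ell_N^\infty$ with $\|G_i-G_j\|\le\delta(v_i,v_j)$. Let $S\subset\ell_N^\infty\setminus\{0\}$ be finite, and for $z\in S$ let $E_z$ be a linear operator with $\|E_z\|\le\omega(\|z\|)$. Then for each $\nu>1$ there is a $C^\infty$ map $G:\ell_N^\infty\to\ell_N^\infty$ such that*

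$$G(v_i)=G_i,\qquad G'(z)=E_z\quad(z\in S),\qquad \|G'(x)\|\le\nu\,\omega(\|x\|)\quad\text{for all }x.$$

*Proof.* Replace $\omega$ by $\min\{\omega,\omega(R_0)\}$, where $R_0$ exceeds the norms of all $v_i$ and all $z\in S$. The hypotheses, the triangle inequality for $\delta$ and (2.2) remain valid.

Define $H$ coordinatewise by McShane's formula [10]:

$$H^l(x)=\min_i\big(G_i^l+\delta(v_i,x)\big).$$

Then $H(v_i)=G_i$ and $\|H(x)-H(y)\|\le\delta(x,y)$. By (2.2), $H$ is Lipschitz, and $\|H'(x)\|\le\omega(\|x\|)$ almost everywhere.

Add to $S$ those $v_i$ not already in it, including $0$, and put $E_z=0$ at the added points. For small $\sigma,\tau>0$ let

$$\chi(s)=\min\{1,\max\{0,\tau\ln(\sigma/s)\}\},\qquad\chi(0)=1.$$

Then $\chi=1$ near $0$, $\chi=0$ on $[\sigma,\infty)$, and $|\chi'(s)|\le\tau/s$. On each of the disjoint balls $U(z,\sigma)$, $z\in S$, put

$$H_1(x)=H(x)+\chi(\|x-z\|)\big(H(z)+E_z(x-z)-H(x)\big),$$

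and put $H_1=H$ elsewhere. The last bracket has norm at most $2\omega(\|z\|+\|x-z\|)\|x-z\|$. Hence, almost everywhere in $U(z,\sigma)$,

$$\|H_1'(x)\|\le(1+2\tau)\,\omega(\|z\|+\|x-z\|).$$

For $z=0$ the last factor is $\omega(\|x\|)$. For $z\ne0$ its ratio to $\omega(\|x\|)$ tends uniformly to $1$ as $\sigma\to0$. So we can arrange that $\|H_1'(x)\|\le\sqrt\nu\,\omega(\|x\|)$ almost everywhere. The map $H_1$ is Lipschitz, equals $H(z)+E_z(x-z)$ near each $z\in S$, and vanishes near $0$.

Let $G$ be the convolution of $H_1$ with a smooth even probability density supported in $U(0,\sigma_1)$. For all small $\sigma_1$, we have $G=H_1$ on fixed neighborhoods of the points of $S$. Elsewhere, $\|G'(x)\|\le\sqrt\nu\,\omega(\|x\|+\sigma_1)$. The truncated $\omega$ is uniformly continuous and has a positive lower bound away from $0$. So the last bound is at most $\nu\omega(\|x\|)$ for small $\sigma_1$. ∎

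**Theorem 2.5.** *Fix any method (1.2) and any $\omega$ as above.*

(a) *Let $0<t<t^*$ and $\varepsilon>0$. There are $N$, a $C^\infty$ map $F:\ell_N^\infty\to\ell_N^\infty$ and a point $x_0$ with the following properties: $F(0)=0$, $F'(0)=I$, (2.7) holds on the whole space with $x^*=0$, $\|x_0\|=t$, and the first iteration is well defined and satisfies*

$$\|v_j\|\ge\Phi_j(t)-\varepsilon\qquad(1\le j\le m+1).$$

(b) *For every $\rho>r$ there are such a map $F$ and a point $x_0$ with $\|x_0\|<\rho<\|x_1\|$.*

*Thus each bound (2.8) is exact, and $r$ is optimal under (2.7).*

*Proof.* (a) Let $\nu>1$ satisfy $\nu f_j<1$ for all $j$. We first construct an example satisfying (2.7) with $\nu^2\omega$ in place of $\omega$.

The polynomials of degree at most $k_0$ in $V_m$ form a finite-dimensional space. Its norm is the maximum of finitely many linear functionals, so it embeds isometrically in some $\ell_N^\infty$. Let $T:V_m\to\ell_N^\infty$ be truncation at degree $k_0$ followed by this embedding. Then $\|Tv\|\uparrow|v|_t$ as $k_0\to\infty$, for each $v\in V_m$.

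The map $Tv\mapsto T(\zeta v)$ is well defined and has norm at most $a$. Applying the Hahn–Banach theorem to each coordinate, we extend it to an operator $E$ on $\ell_N^\infty$ with $\|E\|\le a$.

Put

$$v_j=Tu_j,\qquad v_{ji}=Tu_{ji},\qquad e_j'=\sum_{i\in I_j}w_i\omega(\|v_{ji}\|)\le e_j.$$

Then $\|v_1\|=t$. By (2.5), for large $k_0$,

$$\|Tg_i-Tg_j\|=\delta_{ij}\le\nu\delta(v_i,v_j),\qquad \|Th_j\|=e_j|d_j|_t\le\nu e_j'\|Td_j\|.$$

Hence there is an operator $C_j$ of rank at most one with $C_jTd_j=-Th_j$ and $\|C_j\|\le\nu e_j'$. If $I_j=\emptyset$, then $C_j=0$.

The points $0$, $v_1$ and $v_{ji}$ ($i\in I_j$) are pairwise distinct. Indeed, the constant coefficient of $u_{ji}$ contains $-\theta_i\alpha_{j-1}g_{j-1}$ and no $g_l$ with $l\ge j$. Lemma 2.4, applied with $\nu\omega$, gives a smooth map $G$ with $\|G'(x)\|\le\nu^2\omega(\|x\|)$ and

$$G(v_j)=Tg_j\quad(0\le j\le m),\qquad G'(v_1)=E,\qquad G'(v_{ji})=\frac{\omega(\|v_{ji}\|)}{e_j'}\,C_j\quad(i\in I_j).$$

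For $F=I+G$ we get $A(v_1,v_j)=I+b_jE+C_j$. This operator is invertible because $\nu f_j<1$. By (2.3),

$$A(v_1,v_j)\,Td_j=T\big((1+b_j\zeta)d_j-h_j\big)=T(u_j+g_j)=F(v_j).$$

So the $v_j$ are exactly the points (2.1) generated from $x_0=v_1$, and their norms tend to $\Phi_j(t)$ as $k_0\to\infty$.

Now carry out this construction with $\omega/\nu^2$ in place of $\omega$. By Lemma 2.2, if $\nu$ is close to $1$, then $t$ remains admissible, $\nu f_j<1$ still holds, and each $\Phi_j(t)$ changes by less than $\varepsilon/2$. Taking $k_0$ large proves (a).

(b) Choose an admissible $t\in(r,\rho)$. Then $\Phi(t)>t$, so (a) gives an example with $\|x_1\|>\|x_0\|=t$. For $\Lambda\ge1$, the map $\Lambda F(x/\Lambda)$ also satisfies (2.7), and its iteration sends $\Lambda x_0$ to $\Lambda x_1$. Take $\Lambda$ slightly below $\rho/t$. ∎

Next we bring in condition (1.4). We may assume $0<L_0\le L$, since (1.4) implies (1.3) with constant $L$. Define

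$$\bar\theta=\sum w_i\theta_i,\qquad \hat\theta=\max_i\theta_i,\qquad K(\tau)=\tau-\sum_{\theta_i\le\tau}w_i,$$

$$\kappa=\int_0^1|K(\tau)|\,d\tau,\qquad \kappa'=\int_0^1K(\tau)\operatorname{sgn}(\hat\theta-\tau)\,d\tau,$$

$$L_*=\int_0^1\min\{L(1-\tau),L_0(1+\tau)\}\,d\tau=\frac{L_0(3L-L_0)}{2(L+L_0)}.$$

Define functions of $t$ by $\Psi_1=t$ and

$$\Psi_2=|1-\alpha_1|t+\frac{|\alpha_1|L_*t^2}{1-L_0t},\qquad \Psi_{j+1}=\Big(|1-\alpha_j|+\frac{|\alpha_j|\psi_j}{1-\bar f_j}\Big)\Psi_j\quad(2\le j\le m), \tag{2.11}$$

where

$$\bar f_j=L_0\big((1-\bar\theta)t+\bar\theta\Psi_j\big),\qquad \psi_j=\min\big\{L\big((1-\bar\theta)t+\kappa\Psi_j\big),\ \bar f_j+L_0\Psi_j/2\big\}.$$

On the interval where all denominators are positive, the quotients $\Psi_j(t)/t$ with $j\ge2$ are continuous and strictly increasing, and $\Psi_{m+1}(t)/t$ runs from $|q|$ to $\infty$. If $|q|<1$, let $r_L$ be the unique positive solution of $\Psi_{m+1}(t)=t$ in that interval. If $\kappa'>0$, define $\widetilde\Psi_j$ and $\tilde r_L$ in the same way, with $\kappa'$ in place of $\kappa$.

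**Theorem 2.6.** *Consider the problems satisfying (1.3) and (1.4) with given constants $0<L_0\le L$, and assume (1.7).*

(a) *Theorem 2.3, with $\omega(t)=L_0t$, remains true when $\Phi_j$ and $r$ are replaced by $\Psi_j$ and $r_L$.*

(b) *If $\alpha=\beta=\gamma=1$, the supremum of $\|x_1-x^*\|$ over these problems and all $x_0$ with $\|x_0-x^*\|=t$ equals*

$$L_*L_0^2(1-\bar\theta)^2\,t^4+O(t^5)\qquad(t\to0).$$

(c) *Let $L=L_0$, $\kappa'>0$, $\alpha_1=1$, and $\alpha_j\ge1$ for $2\le j\le m$. For each $t$ at which they are defined, the errors $\widetilde\Psi_j(t)$ are attained by a problem in $(\mathbb R^2,\|\cdot\|_1)$. The optimal radius lies in $[r_L,\tilde r_L]$. If also $p=1$, then $\kappa'=\kappa$, so the bounds in (a) are exact and $r_L$ is optimal.*

*Proof.* (a) Normalize $F=I+G$ as before, and let $t=\|v_1\|$. With $A=A(v_1,v_j)$ we have

$$v_{j+1}=(1-\alpha_j)v_j+\alpha_jA^{-1}\Gamma v_j,\qquad \Gamma=\sum_iw_iG'\big((1-\theta_i)v_1+\theta_iv_j\big)-\int_0^1G'(\tau v_j)\,d\tau. \tag{2.12}$$

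For $j=1$, conditions (1.3) and (1.4) give $\|\Gamma\|\le L_*t$ and $\|A^{-1}\|\le1/(1-L_0t)$. Thus $\|v_2\|\le\Psi_2$.

Let $j\ge2$ and $\|v_j\|\le\Psi_j$. Condition (1.3) gives $\|A-I\|\le\bar f_j$ and $\|\Gamma\|\le\bar f_j+L_0\Psi_j/2$. By (1.4), replacing the arguments in the sum in (2.12) by $\theta_iv_j$ changes $\Gamma$ by at most $L(1-\bar\theta)t$. Every real Lipschitz function $\phi$ satisfies Peano's identity

$$\sum_iw_i\phi(\theta_i)-\int_0^1\phi=\int_0^1K\phi', \tag{2.13}$$

as one sees by writing $\phi(\tau)=\phi(0)+\int_0^\tau\phi'$. Apply it to $\phi(\tau)=\ell(G'(\tau v_j))$, where $\ell$ ranges over the functionals of norm one on $L(X,X)$. This gives $\|\Gamma\|\le L((1-\bar\theta)t+\kappa\Psi_j)$. Therefore $\|\Gamma\|\le\psi_j$ and $\|v_{j+1}\|\le\Psi_{j+1}$. The proof ends as in Theorem 2.3.

(b) The upper bound follows from (2.11), since $\Psi_2=L_*t^2+O(t^3)$ and $\psi_j=L_0(1-\bar\theta)t+O(t^2)$.

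For the lower bound, fix $t<1/L_0$ and consider on $(\mathbb R^2,\|\cdot\|_1)$ the map

$$F(\sigma_1,\sigma_2)=\big(\sigma_1,\ \sigma_2+P(\sigma_1)-L_0\sigma_1\sigma_2+Q(\sigma_2)\big),\qquad P(0)=Q(0)=0.$$

The only nonzero row of $F'-I$ is $(P'(\sigma_1)-L_0\sigma_2,\ Q'(\sigma_2)-L_0\sigma_1)$. The operator norm of such a matrix is the larger modulus of its two entries. So (1.3) and (1.4) hold if $P',Q'$ are $L$-Lipschitz and $|P'(s)|,|Q'(s)|\le L_0|s|$.

Take $P'(s)=\max\{-L_0s,\ L_0t-L(t-s)\}$ on $[0,t]$, extended by constants outside this interval. Then $tP'(t)-P(t)=L_*t^2$. For $\alpha_1=1$ and $v_1=(t,0)$ we get $v_2=(0,\Psi_2)$. If $v_j=(0,\sigma)$, then $A(v_1,v_j)$ is lower triangular, and in (2.12)

$$A^{-1}\Gamma v_j=\frac{-L_0(1-\bar\theta)t+\sum w_iQ'(\theta_i\sigma)-\int_0^1Q'(\tau\sigma)\,d\tau}{1-L_0(1-\bar\theta)t+\sum w_iQ'(\theta_i\sigma)}\;v_j. \tag{2.14}$$

With $Q=0$ and unit parameters, this gives

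$$\|x_1\|=\Psi_2\Big(\frac{L_0(1-\bar\theta)t}{1-L_0(1-\bar\theta)t}\Big)^2,$$

which proves (b).

(c) Keep $P$, and put

$$Q'\big((-1)^j\tau\widetilde\Psi_j\big)=L\widetilde\Psi_j\,(|\tau-\hat\theta|-\hat\theta)\qquad(0\le\tau\le1,\ 2\le j\le m).$$

The indices $j=2,3$ use opposite half-axes. Extending by constants, we obtain an $L$-Lipschitz function $Q'$ with $Q'(0)=0$. If $m=1$, take $Q=0$.

Suppose $v_j=(0,(-1)^j\widetilde\Psi_j)$. By (2.13), the scalar factor in (2.14) equals

$$-\frac{L\big((1-\bar\theta)t+\kappa'\widetilde\Psi_j\big)}{1-L\big((1-\bar\theta)t+\bar\theta\widetilde\Psi_j\big)}.$$

Since $|K(\tau)|\le(1-\tau)+\sum_{\theta_i>\tau}w_i$, we have $\kappa'\le\kappa\le\bar\theta+1/2$. So for $L=L_0$ the minimum defining $\psi_j$ is its first entry. As $\alpha_j\ge1$, formula (2.12) gives $v_{j+1}=(0,(-1)^{j+1}\widetilde\Psi_{j+1})$.

The dilation used for Theorem 2.5(b) now shows that no ball of radius greater than $\tilde r_L$ is invariant for all problems of the class. If $p=1$, then $K\ge0$ before the node and $K\le0$ after it, so $\kappa'=\kappa>0$. ∎

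**Remark 2.7.**

1. *Comparison with [6].* The bound there for the first substep is $t(Lt+2M|1-\alpha|)/(2(1-L_0t))$. Each later substep multiplies the previous bound by $1+|\alpha_j|M/(1-\bar f_j)$, with $\bar f_j$ formed from that bound. (We read $\gamma$ for $\beta$ in the function $g_3$ of [6], as its proof does.)

   Let $t$ lie below the radius of [6], so that $L_0t<2/3$ and $|1-\alpha|<1$. The inequalities $L_*\le L/2$ and $2L_*-L_0\le L/2$ give
   $$(1-L_0t)\Psi_2/t\le|1-\alpha|+\big(L_*+|1-\alpha|(L_*-L_0)\big)t\le M|1-\alpha|+Lt/2.$$
   Moreover, $\Psi_j\le t$ implies $\psi_j<\bar f_j+1/3<1$. So each later factor in (2.11) is strictly smaller than that of [6] if $M\ge4/3$ or $0<\alpha_j\le1$. In the remaining cases one may use the smaller of the two factors. The resulting ball always contains that of [6], and on the latter no larger domain is required.

2. *Parameters in $[0,1]$.* Let $r_0$ be the positive solution of $2\omega(t)+\Omega(t)/t=1$. For $\omega(t)=L_0t$ this is $r_0=2/(5L_0)$. From $u_j-d_j=b_j\zeta d_j-g_j-h_j$ and (2.5) we get $|u_j-d_j|_t\le f_j|d_j|_t+\Omega(\Phi_j)$. Hence
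   $$\Phi_{j+1}\le|1-\alpha_j|\Phi_j+|\alpha_j|\,\frac{f_j\Phi_j+\Omega(\Phi_j)}{1-f_j}. \tag{2.15}$$
   If $\alpha,\beta,\gamma\in[0,1]$, induction at $t=r_0$ gives $f_j\le\omega(r_0)<1$ and $\Phi_j(r_0)\le r_0$. So $r\ge r_0$ for every rule, and Theorem 2.3 applies with $R=\rho=r_0$.

3. Estimates such as (2.11) and (2.15) follow the customary termwise pattern for Newton-like methods [2]. The new points are the exact functions $\Phi_j$ and the matching examples. Example 3.2 shows that termwise estimates can miss the optimal radius by an arbitrarily large factor.

## 3. Numerical examples

The decimals below are rounded values of the formulas in Section 2.

**Example 3.1.** The function (1.6) is not covered by [6]. Take $\omega(t)=t$. By Remark 2.7(2), every method (1.2) with parameters in $[0,1]$ converges for $|x_0|<0.4$.

For $\alpha=\beta=\gamma=1/2$ and the midpoint rule, (2.4) gives $\Phi(0.404)\approx0.4015$ and $\Phi(0.405)\approx0.4065$. So the optimal radius for this method under (1.3) with $L_0=1$ lies between $0.404$ and $0.405$.

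**Example 3.2.** This example displays the cancellations recorded by (2.4). Let $\omega(t)=t$, $p=1$, $\theta_1=0$ and $(\alpha,\beta,\gamma)=(\varepsilon,-\varepsilon,0)$, where $0<\varepsilon<1$. Then

$$u_3=\xi-\varepsilon^2(1+\zeta)^{-2}(\xi+g_1)+\varepsilon(1+\zeta)^{-1}(g_2-g_1).$$

By (2.4) and (2.10),

$$\Phi(t)=(1-2\varepsilon^2)t+\frac{\varepsilon^2(t+t^2/2)}{(1-t)^2}+\frac{\varepsilon\,\delta_{12}}{1-t},$$

where

$$\delta_{12}=\frac{t^2+\Phi_2^2}{2}-(1-\varepsilon)^2t^2,\qquad \Phi_2=(1-\varepsilon)t+\frac{3\varepsilon t^2}{2(1-t)}.$$

As $\varepsilon\to0$,

$$\frac{\Phi(t)-t}{\varepsilon^2t}\to\frac{(1+t/2)(1+t)}{(1-t)^2}-2,\qquad\text{so}\qquad r\to\frac{11-\sqrt{97}}6\approx0.192.$$

By contrast, (2.11) with $L=L_0=1$ and the recursion (2.15) both give bounds of at least $(1-\varepsilon)(1+\varepsilon+\varepsilon t)t$. Their radii are therefore at most $\varepsilon/(1-\varepsilon)$. Table 1 compares the values.

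**Table 1.** Radii in Example 3.2

| $\varepsilon$ | $r$, using (1.3) only | $r_L$, using $L=L_0=1$ |
|---|---|---|
| 0.5 | 0.205 | 0.250 |
| 0.1 | 0.194 | 0.051 |
| 0.01 | 0.192 | 0.005 |

**Example 3.3.** Let $L=L_0=1$. The midpoint rule has $\bar\theta=1/2$ and $\kappa=\kappa'=1/4$. The Radau rule has $\bar\theta=1/2$, $\kappa=25/144$ and $\kappa'=1/9$. In Table 2 the radius of [6] is computed with $M=2$, the value used in the examples of that paper. By Theorem 2.6(c), $r_L$ is optimal for the midpoint rule and within $2\%$ of optimal for the Radau rule.

**Table 2.** Radii in Example 3.3

| rule | $(\alpha,\beta,\gamma)$ | radius of [6] | $r_L$ | upper bound $\tilde r_L$ |
|---|---|---|---|---|
| midpoint | $(1,1,0)$ | 0.358 | 0.637 | 0.637 |
| midpoint | $(1,1,1)$ | 0.162 | 0.628 | 0.628 |
| Radau | $(1,1,0)$ | 0.358 | 0.645 | 0.652 |
| Radau | $(1,1,1)$ | 0.162 | 0.638 | 0.648 |

Finally, the system in [6, Example 3.1] has $L_0=\mathrm e-1$ and $L=\mathrm e$. For the three-step midpoint method with unit parameters we obtain $r_L\approx0.304$. The radii reported there for methods with more than one substep do not exceed $0.0667$.

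## References

[1] R. F. Arens and J. Eells, *On embedding uniform and topological spaces*, Pacific J. Math. 6 (1956), 397–403.

[2] I. K. Argyros, *Convergence and Applications of Newton-Type Iterations*, Springer, 2008.

[3] I. K. Argyros and S. George, *Local convergence of some high order iterative methods based on the decomposition technique using only the first derivative*, Surveys Math. Appl. 12 (2017), 51–63.

[4] I. K. Argyros and S. George, *Expanding the applicability of generalized high convergence order methods for solving equations*, Khayyam J. Math. 4 (2018), 167–177.

[5] I. K. Argyros and S. George, *Extended convergence of two-step iterative methods for solving equations with applications*, J. Numer. Anal. Approx. Theory 53 (2024), 187–198.

[6] I. K. Argyros, S. George and S. M. Erappa, *Local convergence for a family of iterative methods based on decomposition techniques*, Appl. Math. (Warsaw) 43 (2016), 133–143.

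[7] M. Bravo and R. Cominetti, *Sharp convergence rates for averaged nonexpansive maps*, Israel J. Math. 227 (2018), 163–188.

[8] M. Bravo, R. Cominetti and J. Lee, *Minimax-optimal Halpern iterations for Lipschitz maps*, arXiv:2601.15996 (2026).

[9] O. P. Ferreira, *Local convergence of Newton's method under majorant condition*, J. Comput. Appl. Math. 235 (2011), 1515–1522.

[10] E. J. McShane, *Extension of range of functions*, Bull. Amer. Math. Soc. 40 (1934), 837–842.

[11] M. Murugan, C. Godavarma, S. George, I. Bate and K. Senapati, *Convergence analysis of a class of iterative methods: a unified approach*, Math. Model. Anal. 30 (2025), 645–663.

[12] M. A. Noor, M. Waseem, K. I. Noor and M. A. Ali, *New iterative technique for solving nonlinear equations*, Appl. Math. Comput. 265 (2015), 1115–1125.

[13] W. C. Rheinboldt, *An adaptive continuation process for solving systems of nonlinear equations*, Banach Center Publ. 3 (1978), 129–142.

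[14] A. Rubbens, N. Bousselmi, J. M. Hendrickx and F. Glineur, *Performance estimation of second-order optimization methods on classes of univariate functions*, arXiv:2506.22764 (2025).

[15] J. F. Traub and H. Woźniakowski, *Convergence and complexity of Newton iteration for operator equations*, J. Assoc. Comput. Mach. 26 (1979), 250–258.

[16] X. Wang, *Convergence of Newton's method and uniqueness of the solution of equations in Banach space*, IMA J. Numer. Anal. 20 (2000), 123–134.
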